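# A SHORT PROOF OF THE CONVERGENCE OF THE FAST LEGENDRE–FENCHEL TRANSFORM AND AN APPLICATION TO HAMILTON–JACOBI EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Corrias's theorem that the discrete Legendre–Fenchel transform of a function $u$ on the unit cube converges when the semicontinuous envelopes of $u$ satisfy $\underline{(\overline u)}=\underline u$. One inequality yields the convergence and both error estimates for Lipschitz functions, with optimal constants. The second order estimate for $C^2$ functions is false as originally stated. We prove it at exactly the points where it holds, and everywhere once the grid includes the lower faces of the cube. As an application, we shorten the convergence proof for the discrete Hopf formula on bounded sets of space and time, for convex Lipschitz data, a locally Lipschitz Hamiltonian, and suitable sets of discrete slopes.

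**Key words.** Legendre–Fenchel transform, semicontinuous envelopes, error estimates, Hopf's formula

**AMS subject classifications.** Primary, 26B25, 49L25; Secondary, 65M15

**1. Introduction.** Several explicit formulas for first order equations are built from the Legendre–Fenchel transform, and their numerical use depends on approximating it on a grid.

Let $I:=[0,1]$ and $I_N:=\{\frac1N,\frac2N,\dots,1\}$. Given $u:I^d\to\mathbb R\cup\{+\infty\}$ with $u\not\equiv+\infty$, its transform and its discrete transform are

$$u^*(y):=\sup_{x\in I^d}\{x\cdot y-u(x)\},\qquad u_N^*(y):=\max_{x\in I_N^d}\{x\cdot y-u(x)\},\qquad y\in I^d. \tag{1.1}$$

When $N$ is a power of 2, the fast Legendre transform (FLT) of Brenier [Br] evaluates $u_N^*$ on the grid in $O(N^d\log N)$ operations.

The main theorem of Corrias [C, Thm. 2.1] states that $u_N^*\to u^*$ pointwise if $\underline{(\overline u)}=\underline u$, and uniformly if $u$ is continuous. Its quantitative form [C, Thm. 2.3] gives two first order estimates for Lipschitz functions and a second order estimate for $C^2$ functions. Lucet [Lu1], [Lu2] extended the algorithm to boxes, reduced its cost to linear time, and obtained further convergence results. A first order estimate for convex functions on general finite sets is in [KM, Lem. 2.5]. The second order accuracy of grid search for polynomials is proved in [KLLS, Thm. 5.1]. Our comparisons are with [C], the only proof under the envelope hypothesis that we know.

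In [C], convergence follows from the invariance of the transform under lower envelopes and an $\varepsilon/3$ argument around an approximate maximizer. The first Lipschitz estimate requires splitting $u_{2N}^*$ into $2^d$ shifted transforms, and the second has a proof of its own. We replace these three arguments with one observation: *if points are rounded upward to the grid, $u_N^*$ is the exact transform of the resulting step function.* The same observation removes the continuity hypothesis from the uniform convergence, provided $u$ is bounded below, and gives the best Lipschitz constants.

The second order estimate cannot be proved as printed, since it fails for a linear function (Remark 2.3). Theorem 2.4 gives its correct form.

We also consider the problem

$$u_t+H(Du)=0\quad\text{in }\mathbb R^d\times(0,\infty),\qquad u(\cdot,0)=u_0, \tag{1.2}$$

with $u_0$ convex and Lipschitz and $H$ locally Lipschitz. The convergence of the discrete Hopf formula [C, Thm. 4.1] was obtained through four propositions, which rely on the cone of dependence for viscosity solutions and on two theorems about iterated discrete transforms. We use one proposition, proved by minimizing a convex function on a ball. We add two restrictions to the printed statement and show that they cannot be dropped (Remark 3.3).

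In §2 we treat the convergence and the order of the discrete transform. Problem (1.2) is the subject of §3. No result of [C] is used.

**2. Convergence of the FLT algorithm.** The algorithm returns the values of $u_N^*$, so only (1.1) is needed, and $N$ may be any positive integer. Clearly $u_N^*\le u_{2N}^*\le u^*$.

**2.1. Description of the rounding.** For $x\in I^d$, let $r_Nx$ be the node whose $i$th coordinate is the least element of $I_N$ not smaller than $x_i$. The coordinates of $r_Nx-x$ lie in $[0,\frac1N]$, and in $[0,\frac1{2N}]$ when $x\in I_{2N}^d$. Since $y$ has nonnegative coordinates, $x\cdot y\le r_Nx\cdot y$. Therefore

$$x\cdot y-u(r_Nx)\le u_N^*(y)\qquad\forall\ x,y\in I^d. \tag{2.1}$$

Equality holds at a maximizing node, so $u_N^*=(u\circ r_N)^*$.

**2.2. Convergence of the discrete transform.** We write $\overline u$ for the least upper semicontinuous function on $I^d$ above $u$, and $\underline u$ for the greatest lower semicontinuous function on $I^d$ below $u$.

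THEOREM 2.1. *Assume $\underline{(\overline u)}=\underline u$. Then $u_N^*\to u^*$ at every point of $I^d$. The convergence is uniform if $u$ is also bounded below, and in particular for every continuous $u$.*

*Proof.* Fix $y$, let $c$ be any real number larger than $\liminf u_N^*(y)$, and set $\ell(x):=x\cdot y-c$. By (2.1), $\ell\le u\circ r_N$ for infinitely many $N$. Since $r_Nx\to x$, we get $\ell\le\overline u$. As $\ell$ is continuous,

$$\ell\le\underline{(\overline u)}=\underline u\le u,$$

that is, $u^*(y)\le c$. Hence $u^*(y)\le\liminf u_N^*(y)$, and $u_N^*\le u^*$ gives the convergence.

If $u$ is bounded below, then $u^*$ is finite, and so is $u_N^*$ for large $N$. These functions are $\sqrt d$-Lipschitz by (1.1), so their pointwise convergence on $I^d$ is uniform. □

THEOREM 2.2. *If $u$ is Lipschitz on $I^d$ with constant $L$, then*

(i) $\|u_{2N}^*-u_N^*\|_{L^\infty(I^d)}\le\frac12\sqrt d\,L\,N^{-1}$,

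(ii) $\|u^*-u_N^*\|_{L^\infty(I^d)}\le\sqrt d\,L\,N^{-1}$.

*Proof.* By (2.1), $x\cdot y-u(x)\le u_N^*(y)+L|r_Nx-x|$. Maximize over $x\in I_{2N}^d$ for (i), and over $x\in I^d$ for (ii). □

*Remark* 2.3. For $u(x):=x_1+\dots+x_d$ we have $L=\sqrt d$ and

$$u^*(y)=0,\qquad u_N^*(y)=-\frac1N\sum_{i=1}^d(1-y_i).$$

Both (i) and (ii) are then equalities. The proof in [C] gives the larger constant $\sqrt d\,(L+\sqrt d)$ in (ii).

This smooth function also contradicts the bound $\|u^*-u_N^*\|_{L^\infty(I^d)}\le c_2N^{-2}$ of [C, Thm. 2.3(iii)]. The argument there uses $Du(z)=y$ at a maximizer $z$. This identity can fail on the boundary, and the faces $\{x_i=0\}$ contain no nodes.

**2.3. Second order estimates.** One may either add the missing nodes or restrict $y$. Let $\hat u_N^*$ be the discrete transform on the completed grid $(I_N\cup\{0\})^d$.

THEOREM 2.4. *Let $u$ be $C^2$ near $I^d$, and let $M$ be the maximum on $I^d$ of the operator norm of $D^2u$.*

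(i) *We have $\|u^*-\hat u_N^*\|_{L^\infty(I^d)}\le\frac18dM\,N^{-2}$.*

(ii) *Let $y\in I^d$, and suppose that some maximizer $z$ of $f(x):=x\cdot y-u(x)$ on $I^d$ satisfies*

$$\partial_iu(z)=y_i\quad\text{whenever } z_i=0. \tag{2.2}$$

*Then $0\le u^*(y)-u_N^*(y)\le\frac12dM\,N^{-2}$ for all $N$.*

(iii) *At every other $y\in I^d$, $\liminf N\,(u^*(y)-u_N^*(y))>0$.*

*Proof.* (i) On a grid cell with center $m$, the function $f(x)+\frac M2|x-m|^2$ is convex, so it is largest at a vertex. At the vertices $|x-m|^2=d/(4N^2)$. Hence $f\le\hat u_N^*(y)+dM/(8N^2)$ on every cell. Also $\hat u_N^*\le u^*$.

(ii) If $z_i<1$ then $\partial_if(z)=0$, and if $z_i=1$ then $(r_Nz)_i=z_i$. Thus $Df(z)\cdot(r_Nz-z)=0$, and Taylor's formula gives

$$u^*(y)-u_N^*(y)\le f(z)-f(r_Nz)\le\tfrac M2|r_Nz-z|^2\le\tfrac12dM\,N^{-2}.$$

(iii) Suppose that $N(u^*(y)-u_N^*(y))\to0$ along a subsequence. After a further extraction, maximizers $z_N$ of $f$ on $I_N^d$ converge to a maximizer $z$ of $f$ on $I^d$. Let $e_i$ be the $i$th basis vector. Since $z_N-e_i/N\in I^d$,

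$$-\partial_if(z)=\lim N\big(f(z_N-e_i/N)-f(z_N)\big)\le\lim N\big(u^*(y)-u_N^*(y)\big)=0.$$

If $z_i=0$, maximality also gives $\partial_if(z)\le0$. So $z$ satisfies (2.2). □

Part (ii) is Corrias's Taylor argument with the boundary taken into account; compare [KLLS]. Part (i) needs neither a maximizer nor a discussion of faces. Its device, convexifying by a quadratic on a box, is familiar in global optimization [MF].

*Remark* 2.5. Other hypercubes reduce to $I^d$. If $x=a+l\xi$ and $y=b+l'\eta$, with $\xi,\eta\in I^d$ and $l,l'>0$, then

$$x\cdot y-u(x)=l'a\cdot\eta+ll'\{\xi\cdot\eta-\tilde u(\xi)\},\qquad\tilde u(\xi):=\frac{u(x)-b\cdot x}{ll'}.$$

The function $\tilde u$ inherits the envelope condition and the regularity of $u$. The three theorems apply to it, with its own constants $L$ and $M$.

**3. Application to Hamilton–Jacobi equations.** Let $u_0:\mathbb R^d\to\mathbb R$ be convex and Lipschitz with constant $L$. Its subdifferentials $\partial u_0(z)$ are nonempty subsets of $B:=\overline B(0,L)$. Let $H$ be locally Lipschitz on $\mathbb R^d$, with constant $L_H$ on $B$. For $Y,Z\subseteq\mathbb R^d$ set

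$$[Y,Z](x,t):=\sup_{y\in Y}\inf_{z\in Z}\Phi(y,z),\qquad\Phi(y,z):=u_0(z)+y\cdot(x-z)-tH(y).$$

Hopf's formula [H], [BE] states that the viscosity solution of (1.2) is $u=[\mathbb R^d,\mathbb R^d]$.

Fix $R,T>0$ and put $\Omega:=\overline B(0,R)\times[0,T]$. Choose hypercubes $K_1\supseteq\overline B(0,R+L_HT)$ and $K_2\supseteq B$, and a hypercube $K_3$ containing $K_1$ in its interior. Let $K_{i,N}$ be the uniform grid on $K_i$ with $N$ subdivisions per edge, with or without the nodes on the lower faces. Following [C], define

$$Q:=\bigcup_{z\in K_1}\partial u_0(z),\qquad w_N:=[K_{2,N},K_{3,N}](\cdot,0),\qquad u_N:=[Q_N,K_{1,N}],$$

where the set of slopes $Q_N\subseteq K_{2,N}$ is still to be chosen. Each of $w_N$ and $u_N$ is obtained by two discrete transforms; $w_N$ is called $v_{NN}^{**}$ in [C]. We write $d_H$ for the Hausdorff distance.

THEOREM 3.1. *In each of the following cases, $u_N\to u$ uniformly on $\Omega$:*

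(a) *$Q_N=Q\cap K_{2,N}$, and $d_H(Q_N,Q)\to0$;*

(b) *$Q_N=\bigcup_{z\in K_{1,N}}\partial w_N(z)\cap K_{2,N}$, and $u_0$ is differentiable at each point of $K_1$;*

(c) *$Q_N=B\cap K_{2,N}$, and $L>0$.*

*In case* (c) *the error is $O(N^{-1})$.*

Cases (a) and (b) are the two schemes of [C, Thm. 4.1]. The condition in (a) holds, for example, if $Q$ is the closure of its interior. Case (c) shows that $Q$ need be neither known nor computed.

The proof rests on the next proposition. Its idea, offsetting the variation of $H$ by a displacement of length $L_Ht$, also underlies the representation of solutions by differential games [BE], [ES]. We use the optimality condition [R, Thm. 27.4]: if a finite convex function $g$ on $\mathbb R^d$ attains its minimum over a convex set $S$ at $z$, then some $q\in\partial g(z)$ satisfies $q\cdot(\zeta-z)\ge0$ for all $\zeta\in S$.

PROPOSITION 3.2. *If $Q\subseteq Y\subseteq B$, then $u=[Y,K_1]$ on $\Omega$.*

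*Proof.* Fix $(x,t)\in\Omega$ and $y\in B$. Let $z$ minimize $\Phi(y,\cdot)$ on the ball $S:=\overline B(x,L_Ht)\subseteq K_1$. There is $p\in\partial u_0(z)\subseteq Q$ with $(p-y)\cdot(\zeta-z)\ge0$ for all $\zeta\in S$. Minimizing in $\zeta$ gives

$$(p-y)\cdot(x-z)\ge L_Ht\,|p-y|\ge tH(p)-tH(y).$$

Thus $\Phi(y,z)\le\Phi(p,z)$. Moreover $\Phi(p,z)=\inf_{\mathbb R^d}\Phi(p,\cdot)$, because $p\in\partial u_0(z)$. This proves $[B,K_1]\le[Q,\mathbb R^d]$.

If $|y|>L$, then $\Phi(y,sy)\to-\infty$ as $s\to+\infty$. Therefore

$$u=[B,\mathbb R^d]\le[B,K_1]\le[Q,\mathbb R^d]\le u.$$

Finally, $[Y,K_1]$ lies between $[Q,\mathbb R^d]$ and $[B,K_1]$. □

*Proof of Theorem* 3.1. The function $\Phi$ is Lipschitz on $K_2\times K_3$, with a constant $C$ independent of $(x,t)\in K_3\times[0,T]$. Hence, for such $(x,t)$ and nonempty sets $Y,Y'\subseteq K_2$ and $Z,Z'\subseteq K_3$,

$$\big|[Y,Z]-[Y',Z']\big|\le C\big(d_H(Y,Y')+d_H(Z,Z')\big). \tag{3.1}$$

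By Proposition 3.2, for both $Y=Q$ and $Y=B$,

$$\|u-u_N\|_{L^\infty(\Omega)}\le C\,d_H(Q_N,Y)+O(N^{-1}). \tag{3.2}$$

This settles (a).

For (b), note that $[K_2,K_3](x,0)=u_0(x)$ for $x\in K_3$: take $z=x$ for one inequality and $y\in\partial u_0(x)$ for the other. By (3.1), $w_N\to u_0$ uniformly on $K_3$. Suppose that, along a subsequence, $z_N\in K_{1,N}$ tends to $z$ and $y_N\in\partial w_N(z_N)\cap K_{2,N}$. Passing to the limit in the subgradient inequality, every cluster point $y$ of $(y_N)$ satisfies

$$u_0(\zeta)\ge u_0(z)+y\cdot(\zeta-z)\qquad\forall\ \zeta\in K_3.$$

Since $z$ is interior to $K_3$, it follows that $y_N\to Du_0(z)\in Q$. By compactness of $K_1$, we conclude that $\max_{y\in Q_N}\operatorname{dist}(y,Q)\to0$.

Conversely, every $z\in K_1$ is a limit of nodes $z_N$, and a slope $y_N\in K_{2,N}$ attaining the maximum that defines $w_N(z_N)$ belongs to $\partial w_N(z_N)$. So $\operatorname{dist}(\cdot,Q_N)\to0$ at each point $Du_0(z)$ of $Q$. These functions are 1-Lipschitz and $Q$ is bounded, so the convergence is uniform on $Q$. Thus $d_H(Q_N,Q)\to0$, and (3.2) applies.

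For (c), let $h=O(N^{-1})$ be the diameter of a grid cell of $K_2$, and take $N$ so large that $h\le L$. If $y\in B$, a node within distance $h$ of $(1-h/L)y$ lies in $B$ and within distance $2h$ of $y$. Hence $d_H(Q_N,B)\le2h$, and (3.2) gives the rate. □

*Remark* 3.3. The statement in [C] has no condition in case (a), and asserts uniformity for all $t>0$, although its $K_1$ depends on $t$. Neither of our restrictions can be dropped. Take $d=1$, $K_2=[-1,1]$, an irrational $a\in(0,1)$, and

$$u_0(z):=az,\qquad H(y):=|y-a|.$$

Then $Q=\{a\}$ contains no node, so $Q\cap K_{2,N}$ is empty for every $N$. Moreover $u(0,t)=0$. If $K_1$ is any interval centered at $0$ and $N$ is even, the node $z=0$ gives

$$u_N(0,t)\le-t\operatorname{dist}(a,K_{2,N})$$

for every choice of $Q_N$. The error is therefore unbounded in $t$.
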